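# Asymptotic Near-Minimaxity of an Age-Weighted Shiryaev–Roberts Change-Point Detection Procedure for Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollak's minimax problem of detecting a drift that appears in fractional Brownian motion is solved up to a vanishing additive term, for every Hurst index $H\in(0,1)$. The nearly optimal procedure is explicit and nonrandomized: it is a Shiryaev–Roberts rule that weights each candidate change-point by its age. At mean time $T$ to false alarm the minimax delay has order $(\log T)^{1/(2-2H)}$, and all nonvanishing terms of its expansion are determined. The unweighted Shiryaev–Roberts procedure, suitably started, is nearly minimax if and only if $H<3/4$. For $H\ne1/2$, a headstart alone, fixed or random, does not give even first-order optimality.

## 1. Introduction, formulation of the problem and significance

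We consider the minimax detection of a drift in noise with memory. The observed process is
$$X_t=\mu(t-\theta)^++B^H_t,\qquad t\ge0,\tag{1.1}$$
where $B^H$ is standard fractional Brownian motion. The index $H\in(0,1)$ and the drift $\mu>0$ are known, and the change-point $\theta\in[0,\infty]$ is unknown and nonrandom. Write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the corresponding law and expectation. Let $\mathcal F_t$ be generated by $(X_s)_{s\le t}$ and an independent uniform variable. A procedure is an $(\mathcal F_t)$-stopping time, and it is nonrandomized if it ignores that variable.

Pollak's [14] delay risk is
$$C(\tau)=\sup_\theta C(\tau,\theta),\qquad C(\tau,\theta)=\mathbb E_\theta(\tau-\theta\mid\tau>\theta),$$
with the supremum over those $\theta$ for which $\mathbb P_\infty(\tau>\theta)>0$. Let $\overline C(T)$ be its infimum subject to $\mathbb E_\infty\tau\ge T$, and $C(T)$ the same infimum over nonrandomized procedures. The generalized Bayesian risk is
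$$\overline B(T)=\inf_{\mathbb E_\infty\tau=T}\frac1T\int_0^\infty\mathbb E_\theta(\tau-\theta)^+\,d\theta .$$
Replacing $\tau$ by $\tau\wedge t$ does not increase $C(\tau)$, so the constraint on $\mathbb E_\infty\tau$ may be taken as an equality. Hence
$$\overline B(T)\le\overline C(T)\le C(T).\tag{1.2}$$
A family of procedures is *nearly minimax*, or third-order optimal, if $C(\tau)-\overline C(T)\to0$ as $T\to\infty$.

For i.i.d. observations, Pollak [14] obtained near-minimaxity by giving the Shiryaev–Roberts (SR) statistic a random headstart. Fixed headstarts are treated in [18], and an exact variational solution is given in [17]. For (1.1) with $H=1/2$, Feinberg and Shiryaev [6] computed the generalized Bayesian risk. Burnaev et al. [2] showed that Pollak's procedure has bounded excess delay, and Polunchenko [15] showed that the excess vanishes. These arguments rest on a one-dimensional Markov statistic, which is not available when $H\ne1/2$.

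General results for dependent or nonstationary data, such as [7, 9, 19], give first-order optimality. For fractional Brownian motion, Chronopoulou and Fellouris [3] prove that CUSUM is optimal under a Lorden-type criterion in which time is measured by information. Their log-likelihood ratio has the form $u_t-u_\theta$, which is not the case in (1.1) for $H\ne1/2$. A Bayesian problem with an interval criterion is studied in [20]. The slowing of detection by long memory is noted, in discrete time, in [11]. We know of no result beyond first order for Pollak's problem in (1.1) with $H\neq1/2$.

To state the results, put
$$a=\tfrac12-H,\qquad\alpha=2-2H,\qquad p=\frac1\alpha,\qquad I=\frac{\mu^2\,\Gamma(2-2H)}{8H(1-H)\,\Gamma(\frac32-H)^3\,\Gamma(H+\frac12)} .$$
We measure time in units of $I^{-p}$. By self-similarity this amounts to assuming $I=1$. Write $h=\log T$. The symbol $\tilde O$ denotes a bound up to a power of $\log h$, or of $\log n$ when the parameter is $n$.

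Let $L_t^s$ be the density of $\mathbb P_s$ with respect to $\mathbb P_\infty$ on $\mathcal F_t$, given in (2.2) below. The SR statistic is $\psi_t=\int_0^tL_t^s\,ds$. For a large real number $n$ and a weight function $w$, put $t_0=e^{\sqrt n}$ and
$$S_t=\int_0^tw(t-s)L_t^s\,ds,\qquad\tau=\inf\{t:S_t\ge A(t)\},\qquad A(t)=\begin{cases}t_0^2,&t\le t_0,\\ e^n,&t>t_0.\end{cases}\tag{1.3}$$
The choice $w\equiv1$ gives the SR procedure with a lowered initial threshold, which we denote by $\tau_n^0$. The *age-weighted* procedure $\tau_n^*$ uses $w(t)=e^{-\beta^*(y)}$, where $y$ is the point of $[-n^{2/3},n^{2/3}]$ nearest to $t^\alpha-n$. Here
$$\beta^*(y)=-(p-1)(y+1)/n+\cdots$$
is a polynomial produced by a finite recursion in Section 3. At the ages that matter, $w(t)$ is roughly proportional to $t^{2H-1}$.

The constants in the expansion come from a two-sided fractional Brownian motion of index $1-H$. With $\gamma=\Gamma(\frac32-H)^2/\{\Gamma(2-2H)\sin\pi H\}$, let
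$$\Xi(z)=\log\int_{\mathbb R}e^{\sqrt{2\gamma}B_s^{1-H}-(1+z)\gamma|s|^\alpha}ds,\qquad m_j=\mathbb E\Big[\partial_z^je^{z\Xi(z)}\big|_{z=0}\Big].$$
Thus $m_0=1$ and $m_1=\mathbb E\,\Xi(0)$.

**Theorem 1.1.** *Let $H\in(0,1)$. For every large $T$ there is $n=h+o(1)$ such that $\mathbb E_\infty\tau_n^*\ge T$ and each of $\overline B(T)$, $\overline C(T)$, $C(T)$ and $C(\tau_n^*)$ equals*
$$\sum_{0\le j<p+1/2}c_jh^{p-j}+\tilde O(h^{-1/2}).\tag{1.4}$$
*In particular, $\tau_n^*$ is nearly minimax among all randomized procedures. The $c_j$ are obtained from $p$ and the $m_i$ by finitely many algebraic operations. The first three are $c_0=1$, $c_1=p(p-1-m_1)$ and*
$$c_2=\binom p2(m_2-2m_1)+6\binom p3(2-m_1)+12\binom p4-p(p-1)^2 .$$

The next two results show when the two modifications of the SR rule are needed.

**Theorem 1.2.** *With $T=\mathbb E_\infty\tau_n^0$,*
$$C(\tau_n^0)-\overline C(T)=p(p-1)^2h^{p-2}+O(h^{p-3})+\tilde O(h^{-1/2}).$$
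*The same holds with $C(\tau_n^0,\theta)$ in place of $C(\tau_n^0)$, uniformly in $\theta\ge t_0$. The excess delay therefore tends to $0$ if $H<3/4$, to $2$ if $H=3/4$, and to $\infty$ if $H>3/4$.*

**Theorem 1.3.** *Let $H\ne1/2$. There is $c>0$ such that, for all large $T$, every procedure*
$$\tau=\inf\{t:xL_t^0+\psi_t\ge A\}$$
*with a constant threshold $A$, an $\mathcal F_0$-measurable headstart $x\ge0$ and $\mathbb E_\infty\tau\ge T$ satisfies $C(\tau)\ge(1+c)\overline C(T)$.*

All three results are asymptotic. At $H=1/2$ our remainder is larger than that of [15].

## 2. Summary of the prior results used

The results we need fall into two groups. The first concerns fractional Brownian motion. Put
$$\kappa_H=2H\,\Gamma(\tfrac32-H)\Gamma(H+\tfrac12),\qquad\lambda_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)}.$$
Molchan's process $M_t=\kappa_H^{-1}\int_0^tv^a(t-v)^a\,dX_v$ generates the same filtration as $X$. Under $\mathbb P_\infty$ it is a Gaussian martingale with variance $t^\alpha/\lambda_H$; see [12]. Therefore $Y_t=\sqrt{\lambda_H/\alpha}\int_0^tv^{-a}\,dM_v$ is a standard Brownian motion under $\mathbb P_\infty$.

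Since $I=\mu^2\lambda_H/(2\alpha^2\kappa_H^2)=1$, a change at $s$ adds to $dY_t$ the deterministic drift $K(t,s)\,dt$, where
$$K(t,s)=\sqrt{2\alpha}\;t^{-a}\frac{\partial}{\partial t}\int_s^tv^a(t-v)^a\,dv\quad(t>s),\qquad K(t,s)=0\quad(t\le s).\tag{2.1}$$
Consequently
$$L_t^s=\exp\Big\{\int_0^tK(v,s)\,dY_v-\frac12\int_0^tK(v,s)^2\,dv\Big\}.\tag{2.2}$$
In particular, $L_t^s=1$ for $t\le s$, the ratio $L_t^s/L_t^\theta$ is a $\mathbb P_\theta$-martingale, and $\psi_t-t$ is a $\mathbb P_\infty$-martingale.

Let $k(v)=\sqrt{2\alpha}\,v^a$ for $v>0$ and $k(v)=0$ otherwise, and put $k_s(v)=k(v-s)$. By the Mandelbrot–Van Ness representation [10], if $W$ is a two-sided Brownian motion, then
$$\Big(\int_{\mathbb R}(k_s-k_0)\,dW\Big)_{s\in\mathbb R}\overset{d}{=}\big(\sqrt{2\gamma}\,B_s^{1-H}\big)_{s\in\mathbb R}.\tag{2.3}$$

The second group consists of general tools. Wald's likelihood ratio identity states that, for $\mathcal F_\tau$-measurable $F\ge0$,
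$$\mathbb E_\theta(F;\tau<\infty)=\mathbb E_\infty(FL_\tau^\theta;\tau<\infty).\tag{2.4}$$
Pitt's theorem [13] states that a Gaussian vector with nonnegative covariances is associated. Association is preserved by increasing maps and weak limits [5]. Hence, if $F_1,F_2$ are continuous nondecreasing functionals of a continuous Gaussian field with nonnegative covariances on a compact rectangle, then
$$\mathbb E\{\varphi(F_1);F_2<b\}\le\mathbb E\varphi(F_1)\,\mathbb P(F_2<b)\tag{2.5}$$
for every bounded nondecreasing $\varphi$ and every $b$.

Several ideas below also have earlier sources. Changing measure to a sum of likelihood ratios and localizing that sum is the method of Siegmund and Yakir [16]. The integral defining $\Xi(0)$ appears in Dieker and Yakir's formula for Pickands' constants [4]. Freezing a slowly changing perturbation comes from nonlinear renewal theory [8]. Formal expansion of a stopping boundary, followed by verification, goes back to Breakwell and Chernoff [1].

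## 3. Proof of asymptotic near Pollak-minimaxity of the age-weighted procedure

We show that after a late change, in the clock $u=(t-\theta)^\alpha$, the process $\log\psi_t$ is very close to a Brownian motion with drift. A polynomial martingale of that motion bounds the delay of every procedure from below, and $\tau_n^*$ attains the bound.

Throughout, $n\to\infty$ and
$$r=(\log n)^{2p},\qquad\ell=n^{2/3},\qquad t_1=(n/2)^p,\qquad t_2=(2n)^p,\qquad\eta=n^{1/2-p}.$$
Since $p>1/2$, we have $\eta\to0$. Also $t_1^{-H}=O(\eta)$ and $n^{p-1}\eta=n^{-1/2}$.

A quantity is *negligible* if it is $O(e^{-c\log^2n})$. An event is *typical* if its complement has negligible probability. The constants $c>0$, and those in $O$ and $\tilde O$, depend only on $H$. In particular, all bounds are uniform in $\theta$.

**Lemma 3.1.** *We have $K(t,s)=k(t-s)\rho((t-s)/t)$ for $t>s$, where $\rho$ is continuous and positive on $[0,1]$ and smooth on $[0,1)$, with $\rho(0)=1$ and $\rho'(0)=-a^2/(1+a)$. Moreover,*
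$$\int_0^\infty\{K(t,s)-K(t,s')\}^2\,dt=O(|s-s'|^\alpha).\tag{3.1}$$

*Proof.* The integral in (2.1) equals $t^\alpha\int_0^xv^a(1-v)^a\,dv$ with $x=(t-s)/t$. Differentiating gives
$$\rho(x)=(1-x)^{1+a}+\alpha x\int_0^1v^a(1-xv)^a\,dv,$$
which has the stated properties.

By homogeneity it suffices to prove (3.1) for $s'=s+1$. The range $t\le s+2$ contributes $O(1)$. For $t>s+2$ use
$$\partial_sK(t,s)=-\sqrt{2\alpha}\,a\,(s/t)^a(t-s)^{a-1}.$$
The integral $\int_s^{s+1}(v/t)^a\,dv$ is at most $1$ if $a\ge0$. If $a<0$ it is $O((t-s)^{-a})$, because $t/(s+1)\le t-s$. So $K(t,s)-K(t,s+1)=O((t-s)^{a^+-1})$, which is square integrable on this range. ∎

By Lemma 3.1 and Kolmogorov's criterion, the Gaussian field $\log L_t^s$ has a continuous version. Its covariances are nonnegative because $K\ge0$. Thus (2.5) applies to it under every $\mathbb P_\theta$.

We next construct the weight. Define polynomials $P_i$ by
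$$\sum_iP_i(y,x)\frac{z^i}{i!}=e^{z(x-y)-z^2y},$$
and call their linear combinations *harmonic*. They satisfy $F_y+F_x+F_{xx}=0$. Since $P_i(y,0)$ has degree exactly $i$, every polynomial in $y$ is the restriction to $x=0$ of a unique harmonic polynomial, which has the same total degree.

We use formal power series in $\varepsilon$ with polynomial coefficients. The *grade* of $\varepsilon^jy^ix^l$ is $i+l-j$. Put
$$g(y)=\frac{(1+\varepsilon y)^p-1}{p\varepsilon},$$
a series of grade $1$. At $\varepsilon=1/n$ we have $(n+y)^p=n^p+pn^{p-1}g(y)$.

**Lemma 3.2.** *Let $\beta=\sum_{j\ge1}\varepsilon^j\beta_j(y)$ have grade at most $0$. There are unique harmonic series $U$ and $V$ such that*
$$U(y,\beta)=e^{-\beta},\qquad V(y,\beta)=g+e^{-\beta},\tag{3.2}$$
*and their grades are at most $0$ and $1$, respectively. Exactly one such $\beta$, denoted $\beta^*$, also satisfies*
$$V_x(y,\beta)=-e^{-\beta}.\tag{3.3}$$
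*Let $U^*,V^*$ correspond to $\beta^*$, and $U^0=1,V^0$ to $\beta=0$. Then $V^0-V^*$ has grade at most $0$, and*
$$(V^0-V^*)(y,0)=\tfrac12(p-1)^2(y+1)^2\varepsilon^2+O(\varepsilon^3).\tag{3.4}$$

*Proof.* At order zero, $U_0=1$ and $V_0=1+y-x$. At order $j$, (3.2) expresses $U_j(y,0)$ and $V_j(y,0)$ through earlier coefficients and $\beta_1,\dots,\beta_j$. Their degrees are at most $j$ and $j+1$. Harmonic extension then determines $U_j$ and $V_j$.

In the equation for $V_j$, the term $-\beta_j$ occurs on both sides and cancels. Equation (3.3) at order $j$ reads
$$\beta_j=\partial_xV_j(y,0)+\text{terms involving only smaller indices}.$$
This determines $\beta^*$ recursively, with $\deg\beta_j^*\le j$. The first step gives $V_1^*=\frac{p-1}2\{(x-y)^2-2x\}$ and $\beta_1^*=-(p-1)(y+1)$.

Finally, $\phi(x)=g+e^{-x}-V^*(y,x)$ has a double zero at $\beta^*$. Its higher derivatives there have grade at most $0$, and $\phi''(\beta^*)=1+O(\varepsilon)$. Since $\phi(0)=(V^0-V^*)(y,0)$, Taylor's formula gives the last assertions. ∎

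From now on we truncate $\beta,U,V$ after order $J=\lceil3p\rceil+1$, set $\varepsilon=1/n$, and keep the same letters. This defines the polynomial $\beta^*$ of Section 1. On the rectangle $|y|\le\ell$, $|x|\le3\ell$, the grade bounds give
$$\begin{gathered}\beta=O(n^{-1/3}),\qquad\beta'=O(1/n),\qquad U_x=O(1/n),\\ V=y-x+O(n^{1/3}),\qquad V_x=-1+O(n^{-1/3}),\qquad V_{xx}=O(1/n).\end{gathered}\tag{3.5}$$
In particular, $\frac12\le w\le2$ for large $n$.

For $|y|\le\ell$, equations (3.2), and (3.3) in the starred case, now hold up to $O(n^{-p})$. Indeed, $\varepsilon$ times each residual is an analytic function of $(\varepsilon,\varepsilon y)$ that vanishes to order $J+2$ at the origin, and $n(\ell/n)^{J+2}\le n^{-p}$.

By (3.5), the function $x\mapsto g(y)+e^{-x}-V^*(y,x)$ decreases on $[-3\ell,-1]$, is convex on $[-1,1]$, and increases on $[1,3\ell]$. Its value and slope at $\beta^*(y)$ are $O(n^{-p})$. Therefore, on the rectangle,
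$$g(y)+e^{-x}\ge V^*(y,x)-O(n^{-p}).\tag{3.6}$$

We turn to the probabilistic estimates. Let $\Psi_\theta=\int_0^{(\theta-r)^+}L_\theta^s\,ds$.

**Lemma 3.3.** *(i) $\sup_\theta\mathbb E_\infty(\Psi_\theta\wedge1)$ is negligible.*

*(ii) There is $c>0$ such that, for all $\theta\ge0$ and $t\ge1/c$,*
$$\mathbb P_\theta\Big(\int_\theta^{\theta+1}L_{\theta+t}^s\,ds\le e^{ct^\alpha}\,\Big|\,\mathcal F_\theta\Big)\le e^{-ct^\alpha}.$$

*Proof.* (i) Let $j$ be an integer with $\lfloor r\rfloor\le j\le\theta$, and let $s\ge0$ lie in $[\theta-j-1,\theta-j]$. The increment $Y_\theta-Y_{\theta-j}$ has variance $j$. By Lemma 3.1, its $\mathbb P_s$-mean is at least $2c'j^{1+a}$ for some $c'>0$. Put $E_j=\{Y_\theta-Y_{\theta-j}\le c'j^{1+a}\}$. Both $\mathbb P_\infty(E_j^c)$ and $\mathbb E_\infty(L_\theta^s;E_j)=\mathbb P_s(E_j)$ are at most $e^{-cj^\alpha}$. Splitting on $\bigcap_jE_j$ gives
$$\mathbb E_\infty(\Psi_\theta\wedge1)\le2\sum_{j\ge\lfloor r\rfloor}e^{-cj^\alpha},$$
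which is negligible because $r^\alpha=\log^2n$.

(ii) By Jensen's inequality, the logarithm of the integral is at least $\int_\theta^{\theta+1}\log L_{\theta+t}^s\,ds$. This variable is Gaussian, is independent of $\mathcal F_\theta$, and has variance $O(t^\alpha)$. With norms in $L^2[0,\theta+t]$,
$$\mathbb E_\theta\log L_{\theta+t}^s=\tfrac12\|K(\cdot,\theta)\|^2-\tfrac12\|K(\cdot,\theta)-K(\cdot,s)\|^2 .$$
By Lemma 3.1 this is at least $c't^\alpha-O(1)$. The Gaussian tail bound gives the claim. ∎

Fix $\theta\ge t_0/2$ and work under $\mathbb P_\theta$. Let $W_v$, $v\ge-r$, be $Y_{\theta+v}-Y_\theta$ minus its mean, and extend $W$ independently to a two-sided Brownian motion. Define
$$Z_u=u+\int_0^{u^p}k_0\,dW,\qquad\mathcal E_t(s)=\exp\Big\{\int_{-\infty}^t(k_s-k_0)\,dW-\frac12\int_{-\infty}^t(k_s-k_0)^2\,dv\Big\},$$
$$\xi=\log\int_{-r}^r\mathcal E_{t_1}(s)\,ds,\qquad\zeta_u=Z_u+\xi .$$
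The process $Z$ is a Brownian motion with drift $1$ and variance parameter $2$. For $u\ge n/2$, $\zeta_u$ is $\mathcal F_{\theta+u^p}$-measurable. The process $\zeta$ depends only on the increments of $Y$ after $\theta-r$, and its law does not depend on $\theta$.

We have $\mathbb Ee^\xi=2r$. By Jensen's inequality, $\xi\ge\int_0^1\log\mathcal E_{t_1}(s)\,ds$, a Gaussian variable with bounded mean and variance. Thus every moment of $\xi$ is $\tilde O(1)$, and typically
$$-\log n\le\xi\le\log^2n.\tag{3.7}$$

Let $\delta$ be the square root of the supremum in Lemma 3.3(i). Then $\delta$ is negligible, and $\mathbb E_\infty\min(1,\Psi_\theta/\delta)\le\delta$.

**Lemma 3.4.** *Let $0\le\theta'\le\theta-r$, let $w$ be either of the two weights, and put*
$$R_t=\int_{\theta'}^{\theta+t}w(\theta+t-s)L_{\theta+t}^s\,ds.$$
*There is a typical event $G=G_1\cap G_2$ on which*

*(a) $\zeta_u=u+\tilde O(\sqrt n)$ for $0\le u\le2n$;*

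*(b) $\log R_t\le t^\alpha+\tilde O(\sqrt n)$ for $0\le t\le t_2$;*

*(c) $\log R_t=\zeta_{t^\alpha}+\log w(t)+\tilde O(\eta)$ for $t_1\le t\le t_2$.*

*The events $G_1$ and $G_2$ depend only on the increments of $Y$ after $\theta-r$ and after $\theta'$, respectively. Moreover, $\mathbb P_\theta(G_2^c\mid\mathcal F_\theta)\le\min(1,\Psi_\theta/\delta)$.*

*Proof.* Split $\int_{\theta'}^{\theta+t}(L_{\theta+t}^s/L_{\theta+t}^\theta)\,ds$ at $\theta\pm r$.

The part with $s<\theta-r$ is a nonnegative martingale in $t\ge0$, with initial value at most $\Psi_\theta$. Let $G_2$ be the event that it never exceeds $\delta$. Doob's inequality gives the stated bound. Let $G_1$ be the intersection of (3.7) with the typical events named in the rest of the proof.

Consider the part with $s>\theta+r$. The process $s\mapsto\log L_s^\theta$ is a Brownian motion with drift $1$ and variance parameter $2$, run in the clock $\frac12\int_\theta^sK(v,\theta)^2\,dv$. By Lemma 3.1, typically $\log L_s^\theta\ge c(s-\theta)^\alpha$ for all $s\ge\theta+r$. For each $s$, insert the $\mathcal F_s$-measurable indicator of this inequality into the integrand. The result is a submartingale in $t$ with mean at most $\int_r^\infty e^{-cv^\alpha}dv$. By Doob's inequality, this part is typically negligible for all $t$.

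The middle part is bounded by a martingale of mean $2r$, so typically it stays below $e^{\log^2n}$.

Typically $|Z_u-u|\le\sqrt n\log n$ for all $u\le2n$, which with (3.7) gives (a). Typically also
$$|W_v|\le\sqrt{v\vee t_1}\,\log(v\vee t_1)\qquad\text{for all }v\ge-r.\tag{3.8}$$
Let $|s|\le r$ and $s<v\le t_2$. By Lemma 3.1, $K(\theta+v,\theta+s)-k_s(v)$ vanishes as $v\downarrow s$, and its derivative in $v$ is $O((v-s)^a/\theta)$. Its total variation is therefore negligible. Integrating by parts in (2.2) and using (3.8), we obtain
$$\log L_{\theta+t}^{\theta+s}=Z_{t^\alpha}+\log\mathcal E_t(s)+\text{negligible},\qquad|s|\le r,\quad0\le t\le t_2.\tag{3.9}$$
The case $s=0$, together with the bounds on the three parts, gives (b).

For $v\ge t_1$ and $|s|\le r$, the function $k_s-k_0$ is $O(rv^{a-1})$ and its derivative is $O(rv^{a-2})$. Integrating by parts again gives
$$\log\mathcal E_t(s)-\log\mathcal E_{t_1}(s)=\tilde O(t_1^{a-1/2})=\tilde O(\eta),\qquad t_1\le t\le\infty.\tag{3.10}$$
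For $t_1\le t\le t_2$ we have $(t-s)^\alpha-t^\alpha=\tilde O(n^{1-p})$. Hence (3.5) gives $\log w(t-s)-\log w(t)=\tilde O(n^{-p})$.

The contribution of the middle part to $R_t$ is therefore $w(t)\exp\{\zeta_{t^\alpha}+\tilde O(\eta)\}$. Since $e^\xi\ge1/n$, the outer parts change it by a negligible relative amount. This proves (c). ∎

Define a linear functional on harmonic polynomials by the formal identity
$$\sum_i[P_i]_n\frac{z^i}{i!}=e^{nz^2}\sum_jm_j\frac{z^j}{j!}.\tag{3.11}$$
Then $[P_i]_n$ is a polynomial in $n$ of degree at most $\lfloor i/2\rfloor$. By the grade bounds, $[U]_n$ and $[V]_n$ are polynomials in $1/n$. Using also (3.4),
$$[U]_n=1+O(1/n),\qquad[V^0-V^*]_n=\frac{(p-1)^2}n+O(n^{-2}).\tag{3.12}$$

**Lemma 3.5.** *The constants $m_j$ are finite. Let $F$ be one of $U^0,V^0,U^*,V^*$. Then $F(u-n,\zeta_u-n)$, $n/2\le u\le2n$, is an $(\mathcal F_{\theta+u^p})$-martingale with mean $[F]_n+\tilde O(\eta)$. The $L^2$-norm of its maximum modulus is bounded by a power of $n$.*

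*Proof.* The martingale property and the norm bound follow from harmonicity and the moment bounds on $\xi$. It remains to show that the $m_j$ are finite and to compute the mean.

By (2.3), we may take $\Xi(z)=\log\int\mathcal E_\infty(s)e^{zq(s)}ds$, where $q(s)=-\gamma|s|^\alpha$. Let $\Pi$ be the probability measure with density proportional to $\mathcal E_\infty$. For $j\ge1$, the derivative $\partial_z^je^{z\Xi(z)}|_{z=0}$ is a fixed polynomial in $\Xi(0)$ and the integrals $\Pi(q^i)$. Each of its monomials has total degree at most $j-1$ in $q$.

Let $r^*$ be the supremum of the $|s|$ for which $\mathcal E_\infty(s)\ge e^{-\gamma|s|^\alpha/2}$. Self-similarity and Fernique's theorem, applied to $\sup_{|s|\ge1}|B_s^{1-H}|/|s|^\alpha$, give $\mathbb P(r^*>x)=O(e^{-cx^\alpha})$. Jensen's inequality on $[0,1]$ shows that $e^{-\Xi(0)}$ has all moments. Further, for each fixed $b>0$,
$$\Pi(|s|^b)\le(r^*)^b+O(e^{-\Xi(0)}),\qquad\mathbb P\big(e^{\Xi(0)}>x^2+O(1)\big)\le\mathbb P(r^*>x)+2/x.$$
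So $\Xi(0)$ and the $\Pi(q^i)$ have all moments, and the $m_j$ are finite.

By the Cameron–Martin formula, for $u\ge n/2$ and $|z|<1$,
$$\mathbb Ee^{z(\zeta_u-u)-z^2u}=\mathbb Ee^{z\Xi_n(z)},\qquad\Xi_n(z)=\log\int_{-r}^r\mathcal E_{t_1}(s)e^{zq_n(s)}\,ds,\tag{3.13}$$
where
$$q_n(s)=\int_0^{t_1}k_0(k_s-k_0)\,dv=(t_1-s)^\alpha-t_1^\alpha-\frac12\int_{-\infty}^{t_1}(k_s-k_0)^2\,dv=q(s)+\tilde O(n^{1-p}).$$
Let $\Pi_n$ have density proportional to $\mathcal E_{t_1}$ on $[-r,r]$. Work on the typical event where (3.7) and (3.10) hold and $r^*\le r$. There $\xi$ and $\Pi_n((q_n/n)^i)$ are $\tilde O(1)$, and they differ from $\Xi(0)$ and $\Pi((q/n)^i)$ by $\tilde O(\eta)$. By the Cauchy–Schwarz inequality, the complementary event contributes a negligible amount to the expectations. Hence, for $j\ge1$, the $j$th derivative of (3.13) at zero is $m_j+\tilde O(n^{j-1}\eta)$.

Comparison with (3.11) gives $\mathbb EP_i(u-n,\zeta_u-n)=[P_i]_n+\tilde O(n^{i-1}\eta)$. The coefficient of $P_i$ in $F$ is $O(n^{1-i})$, because $F$ has grade at most $1$. ∎

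We can now bound the delay of an arbitrary procedure.

**Lemma 3.6.** *If $|n-h|\le1$, then*
$$\overline B(T)\ge n^p+pn^{p-1}\big([V^*]_n-e^n/T\big)-\tilde O(n^{-1/2}).$$

*Proof.* Let $\mathbb E_\infty\tau=T$. Put
$$\tilde\psi_t=\int_{(t-t_2)^+}^tL_t^s\,ds,\qquad\Phi_\theta=\tau-\theta+pn^{p-1}e^n\,\tilde\psi_\tau^{-1}\mathbf 1\{\tau\le\theta+t_2\}.$$
By (2.4) and Fubini's theorem, $\int_0^\infty\mathbb E_\theta(\tilde\psi_\tau^{-1};\theta<\tau\le\theta+t_2)\,d\theta\le1$. Hence
$$\int_0^\infty\mathbb E_\theta(\tau-\theta)^+\,d\theta+pn^{p-1}e^n\ge\int_{t_0}^\infty\mathbb E_\theta(\Phi_\theta;\tau>\theta)\,d\theta.\tag{3.14}$$

Fix $\theta\ge t_0$. Apply Lemma 3.4 with $\theta'=\theta-t_2$ and $w\equiv1$, so that $\tilde\psi_{\theta+t}\le R_t$. Let
$$N_u=n^p+pn^{p-1}V^*(u-n,\zeta_u-n),\qquad|u-n|\le\ell.$$
By (3.5) and (a), on $G$ we have $N_u=n^p+\tilde O(n^{p-1/2})$ for all these $u$. Let $\nu$ be the point of $[n-\ell,n+\ell]$ nearest to $((\tau-\theta)^+)^\alpha$. It is a stopping time for $(\mathcal F_{\theta+u^p})$. We claim that
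$$\Phi_\theta\ge N_\nu-\tilde O(n^{-1/2})\qquad\text{on }G\cap\{\tau>\theta\}.\tag{3.15}$$
There are three cases.

- If $(\tau-\theta)^\alpha<n-\ell$, then (b) gives $e^n/\tilde\psi_\tau\ge e^{\ell/2}$, so $\Phi_\theta\ge N_\nu$.
- If $(\tau-\theta)^\alpha>n+\ell$, then $\Phi_\theta\ge(n+\ell)^p\ge N_\nu$.
- Otherwise $\tau-\theta=\nu^p$. Apply (3.6) at $y=\nu-n$ and $x=\log R_{\tau-\theta}-n$. By (c), $x=\zeta_\nu-n+\tilde O(\eta)$. Since $|V_x^*|\le2$, this gives (3.15).

Optional stopping gives $\mathbb E_\theta(N_\nu;\tau>\theta)=\mathbb E_\theta(N_{n-\ell};\tau>\theta)$. The pair $(N,G)$ is independent of $\{\tau>\theta'\}$. Also $\sup|N|\le2n^p$ on $G$, and $\mathbb E_\theta(\sup|N|;G^c)$ is negligible. Since $\Phi_\theta\ge0$ on $\{\tau>\theta\}$, (3.15) yields
$$\mathbb E_\theta(\Phi_\theta;\tau>\theta)\ge\big\{\mathbb E_\theta N_{n-\ell}-\tilde O(n^{-1/2})\big\}\,\mathbb P_\infty(\tau>\theta')-2n^p\,\mathbb P_\infty(\theta'<\tau\le\theta).$$
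Over $\theta\ge t_0$, the first probability integrates to at least $T-t_0$ and the second to at most $t_2$. Substitute in (3.14), divide by $T$, and use Lemma 3.5. ∎

**Lemma 3.7.** *Let $\tau$ be $\tau_n^0$ or $\tau_n^*$, with the corresponding $\beta,U,V$. Then*
$$e^n/\mathbb E_\infty\tau=[U]_n+\tilde O(\eta).\tag{3.16}$$
*Moreover, both $C(\tau)$ and, uniformly in $\theta\ge t_0$, $C(\tau,\theta)$ equal*
$$n^p+pn^{p-1}[V-U]_n+\tilde O(n^{-1/2}).\tag{3.17}$$

*Proof.* We have $\psi/2\le S\le2\psi$, and $\psi_t-t$ is a $\mathbb P_\infty$-martingale. Hence $\mathbb E_\infty\tau\le2e^n$ and $\mathbb P_\infty(\tau\le t_0)\le2/t_0$.

*Conditioning on survival.* Let $\theta\ge t_0/2$. Since $\{\tau>t\}=\{\max_{v\le t}S_v/A(v)<1\}$, inequality (2.5) and Doob's inequality give
$$\mathbb P_\infty(\tau\le\theta\mid\tau>\theta-r)\le\mathbb P_\infty\Big(\max_{[\theta-r,\theta]}\psi\ge t_0^2/2\Big)\le\mathbb E_\infty(\Psi_{\theta-r}\wedge1)+4r/t_0^2 .$$
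This is negligible. By induction, it also shows that $\mathbb P_\infty(\tau>\theta)>0$ for all $\theta$.

Put $Q=\mathbb P_\theta(\cdot\mid\tau>\theta)$. A variable $F$ that depends only on the increments of $Y$ after $\theta-r$ is independent of $\{\tau>\theta-r\}$. For such $F$ it follows that
$$|\mathbb E_QF-\mathbb E_\theta F|\le\text{negligible}\times(\mathbb E_\theta F^2)^{1/2},\qquad\mathbb E_QF^2\le2\,\mathbb E_\theta F^2.\tag{3.18}$$
Apply Lemma 3.4 with $\theta'=0$, so that $R_t=S_{\theta+t}$. By (3.18), $Q(G_1^c)$ is negligible. By (2.5),
$$Q(G_2^c)\le\mathbb E_Q\min(1,\Psi_\theta/\delta)\le\mathbb E_\infty\min(1,\Psi_\theta/\delta)\le\delta.$$
So $G$ is typical under $Q$.

*Late changes.* Let $\sigma=\inf\{t\ge0:S_{\theta+t}\ge e^n\}$. On $\{\tau>\theta\}$ we have $\tau-\theta\le\sigma$, with equality if $\theta\ge t_0$. Lemma 3.3(ii) gives $\mathbb E_Q\sigma^2=O(n^{2p})$.

Let $\nu$ be the point of $[n-\ell,n+\ell]$ nearest to $\sigma^\alpha$. On $G$, (a)–(c) and the continuity of $S$ imply
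$$\nu=\sigma^\alpha,\qquad\zeta_\nu-n=\beta(\nu-n)+\tilde O(\eta).$$
By (3.2) and (3.5), on $G$ we therefore have
$$w(\sigma)=U(\nu-n,\zeta_\nu-n)+\tilde O(\eta),$$
$$\sigma=n^p+pn^{p-1}(V-U)(\nu-n,\zeta_\nu-n)+\tilde O(n^{-1/2}).$$
The processes of Lemma 3.5 remain martingales under $Q$, because $\{\tau>\theta\}\in\mathcal F_\theta$. By (3.18), their means change only negligibly. Optional stopping, with the Cauchy–Schwarz inequality on $G^c$, shows that $\mathbb E_Q\sigma$ equals (3.17) and that
$$\mathbb E_Qw(\sigma)=[U]_n+\tilde O(\eta).\tag{3.19}$$

*Early changes.* Let $\theta<t_0/2$, and take $c$ from Lemma 3.3(ii). If $ct^\alpha\ge3\sqrt n$, then $e^{ct^\alpha}/2\ge A(\theta+t)$. Indeed, either $t\le t_0/2$ and the threshold is $e^{2\sqrt n}$, or $ct^\alpha>2n$. Hence $C(\tau,\theta)=O(n^{p/2})$, which is smaller than (3.17). This proves the assertions about the delay.

*False alarms.* On $\{t_0<\tau<\infty\}$ we have $S_\tau=e^n$. By Lemma 3.3(ii), $\tau<\infty$ almost surely under every $\mathbb P_\theta$ with $\theta<\infty$. So (2.4) and (3.19) give
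$$e^n\,\mathbb P_\infty(\tau>t_0)=\int_0^\infty\mathbb E_\theta\{w(\tau-\theta);\tau>\theta\vee t_0\}\,d\theta=O(t_0)+\big\{[U]_n+\tilde O(\eta)\big\}\,\mathbb E_\infty\tau.$$
This proves (3.16). ∎

*Proof of Theorem 1.1.* Put $\Delta(n)=n^p+pn^{p-1}[V^*-U^*]_n$, and let $n_0$ be the large solution of
$$n_0-\log[U^*]_{n_0}=h.$$
By (3.12) and the implicit function theorem, $n_0-h$ is a convergent power series in $1/h$ with no constant term.

By (3.16), some $n=n_0+\tilde O(\eta)$ satisfies $\mathbb E_\infty\tau_n^*\ge T$. Since $\Delta'(n)=O(n^{p-1})$, Lemma 3.7 gives $C(\tau_n^*)=\Delta(n_0)+\tilde O(h^{-1/2})$. Lemma 3.6, applied at $n_0$, gives $\overline B(T)\ge\Delta(n_0)-\tilde O(h^{-1/2})$. Now (1.2) yields (1.4), where the $c_j$ are the coefficients of $h^{-p}\Delta(n_0)$ as a power series in $1/h$.

To find the first coefficients, use $[U^*]_{n_0}=e^{n_0-h}$ and $n_0-h=O(1/h)$, and then (3.12):
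$$\begin{aligned}\Delta(n_0)&=h^p+ph^{p-1}[V^*-1]_h+O(h^{p-3})\\&=h^p+ph^{p-1}[V^0-1]_h-p(p-1)^2h^{p-2}+O(h^{p-3}).\end{aligned}\tag{3.20}$$
Here $ph^{p-1}(V^0-1)$ is the harmonic extension of $\sum_{i=1}^{J+1}\binom pih^{p-i}y^i$. At $x=0$ we have $y=-P_1$, $y^2=P_2-2P_1$ and $y^3=6y^2-P_3$. By (3.11), the extensions of $y,y^2,y^3,y^4$ therefore have $[\cdot]_h$-values
$$-m_1,\qquad2h+m_2-2m_1,\qquad6(2-m_1)h+O(1),\qquad12h^2+O(h).$$
Higher powers contribute $O(h^{p-3})$ to (3.20). This gives $c_0$, $c_1$ and $c_2$. ∎

*Proof of Theorem 1.2.* Since $U^0=1$, (3.16) gives $h=n+\tilde O(\eta)$. So (3.17) equals $h^p+ph^{p-1}[V^0-1]_h+\tilde O(h^{-1/2})$. Subtract (3.20), and note that $p<2$ exactly when $H<3/4$. ∎

*Proof of Theorem 1.3.* Optional stopping gives $\mathbb E_\infty\tau\le A$, so $n:=\log A\ge h$. Since $a\ne0$, we have $\rho'(0)<0$. Choose $b>1$ so large that $\rho<1$ on $(0,1/b]$ and $\rho(1)^2b^\alpha>2$. Then choose $\epsilon>0$ so small that
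$$\kappa:=\int_0^{1+\epsilon}\alpha v^{\alpha-1}\rho\Big(\frac v{b+v}\Big)^2dv<1.$$
Put $\theta=bn^p$ and $D=(1+\epsilon)n^p$, and work under $\mathbb P_\theta$. By Lemma 3.1, $\frac12\int_\theta^{\theta+D}K(t,\theta)^2\,dt=\kappa n$. Hence
$$\max_{\theta\le t\le\theta+D}\log L_t^\theta=\kappa n+O_{\mathbb P}(\sqrt n).$$

The variable $\log L_\theta^0$ has mean $-\rho(1)^2b^\alpha n$ and variance $O(n)$, so $AL_\theta^0\to0$ in probability. The positive martingale
$$\Big(AL_t^0+\int_0^{\theta+D}L_t^s\,ds\Big)\Big/L_t^\theta,\qquad t\ge\theta,$$
thus has initial value $O_{\mathbb P}(n^p)$, and so its supremum is $O_{\mathbb P}(n^p)$. Since $\kappa<1$,
$$\mathbb P_\theta\Big(\max_{\theta\le t\le\theta+D}(AL_t^0+\psi_t)\ge A\Big)\to0.$$
Apply (2.5) conditionally on each headstart $x<A$, and average over $x$. This gives
$$\mathbb P_\theta(\theta<\tau\le\theta+D)\le o(1)\,\mathbb P_\theta(\tau>\theta),$$
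uniformly in the law of $x$.

The probability on the right is positive. Indeed, adding a constant negative drift to $Y$ on $[0,\theta]$ gives an equivalent law, under which the chance of survival from any $x<A$ tends to one as the drift tends to $-\infty$. Therefore $C(\tau)\ge(1-o(1))D\ge(1+\epsilon-o(1))h^p$, while $\overline C(T)\sim h^p$ by Theorem 1.1. ∎

The proofs of Theorems 1.1 and 1.2 use the model only through (2.2) and Lemma 3.1, and they do not use the value of $\rho'(0)$. Both theorems therefore also hold with $\rho\equiv1$. That case is a drift rate proportional to $(t-\theta)^a$, $|a|<1/2$, appearing in ordinary Brownian motion.

We end with some special cases. Both of the last two columns hold up to $o(1)$.

| Hurst index | Minimax delay $\overline C(T)$ | Excess delay of $\tau_n^0$ |
|---|---|---|
| $H<1/2$ | $h^p$ | $0$ |
| $H=1/2$ | $h-m_1$ | $0$ |
| $1/2<H<3/4$ | $h^p+p(p-1-m_1)h^{p-1}$ | $0$ |
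| $H=3/4$ | $h^2+2(1-m_1)h+m_2-2m_1-2$ | $2$ |
| $H=4/5$ | $h^{5/2}+c_1h^{3/2}+c_2h^{1/2}$ | $\frac{45}8h^{1/2}$ |

At $H=1/2$, the two half-line integrals in $e^{\Xi(0)}$ are reciprocals of independent standard exponential variables. Hence $m_1=1+\gamma_E$, where $\gamma_E$ is Euler's constant. In the original units the minimax delay is then $\frac2{\mu^2}\{\log(\mu^2T/2)-1-\gamma_E\}+o(1)$, in agreement with [6, 15].
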